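# The Minimax Rate of Noise Level Estimation in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the noise variance $\sigma^2$ from $y=X\theta_0+w\in\mathbb R^n$. Here $X$ is an $n\times p$ standard Gaussian matrix, $\theta_0$ has at most $k$ nonzero entries of arbitrary size, and the distribution of $w$ is unknown. Existing guarantees either deteriorate with the signal-to-noise ratio or require $k\log(p/k)=O(n)$.

We determine the minimax error up to constant factors for all $n\le p\le 2^n$ and $k\le(1-\varepsilon)n$. This gives a necessary and sufficient condition for consistency, and a new phase transition. For $p=n^\gamma$ with $1<\gamma<2$ and $k=\rho n$, the noise level can be estimated consistently if and only if
$$\rho<\frac{2-\gamma}{3\gamma-2}.$$
Below this curve the error decays polynomially, although the worst-case squared error of every estimator of $\theta_0$ exceeds $\sigma^2$ by a power of $n$. For Gaussian designs with any known covariance, we also give a confidence interval that is valid without sparsity and whose length adapts to it.

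## 1 Introduction

Consider the linear model
$$y=X\theta_0+w,\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ has iid $\mathsf N(0,1)$ entries and $p\ge n$. The noise $w$ is independent of $X$, with iid centered entries of variance $\sigma^2$. Penalty levels, confidence intervals and Stein's risk estimate all require $\sigma^2$ up to a small *relative* error. We ask how accurately it can be found when all that is known about the signal is $\|\theta_0\|_0\le k$.

One family of methods estimates $\theta_0$ and examines the residuals. The scaled LASSO [SZ12] has relative error of order $n^{-1/2}+k\log(p)/n$, and refitted cross-validation [FGH12] relies on screening the support. A second family uses moments [Dic14, JBC17]. It needs no sparsity, but its error is of order $(\sigma^2+\|\theta_0\|^2)\sqrt p/n$, which is uninformative for strong signals.

Bayati, Erdogdu and Montanari [BEM13] showed that neither an accurate estimate of $\theta_0$ nor a raw moment formula is needed. They correct the LASSO residuals by an estimate of the LASSO risk, and obtain consistency for $p\asymp n$ even when that risk is comparable to $\sigma^2$. Their analysis has been made uniform over classes of signals [MM21], and extended to correlated designs and other convex estimators [Bel23, CMW23]. For signals of unrestricted size, the LASSO guarantees stop at the Donoho–Tanner curve, beyond which its worst-case risk is unbounded [DMM11]. This leaves open how far noise estimation can outrun signal estimation.

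The minimax literature answers part of the question. When $k\log(p/k)\lesssim n$, the quantity $n^{-1/2}+(k/n)\log(1+\sqrt p/k)$ governs the related problems of signal detection and estimation of signal strength [ITV10, VG18, CCC+22]. Verzelen [Ver12] showed that the error in estimating $\theta_0$ grows exponentially in $k\log(p/k)/n$ beyond that range. For $k\le p^{1/3}$, he showed that problems with unknown variance deteriorate in the same way. To our knowledge, neither the rate nor the boundary of consistency was known for denser signals.

We resolve both. Put
$$\Lambda=\log\frac{ep}{k},\qquad T_k=\Big(\frac{ep}{k}\Big)^{\frac{2k}{n-k}},\qquad k_*=\min\Big\{k,\frac n\Lambda\Big\},\qquad \psi=\frac{k_*}{n}\log\Big(1+\frac{\sqrt p}{k_*}\Big),$$
and
$$\Phi=T_k\,\big(n^{-1/2}+\psi\big).\tag{1.2}$$
Our main theorem states that **the minimax error in estimating $\log\sigma^2$ is of order $\log(1+\Phi)$.**

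The two factors have separate meanings. Among the $\binom pk$ supports, some fit an arbitrary response up to a relative squared error of about $1/T_k$. A sparse signal of energy up to $T_k\sigma^2$ can therefore act as additional noise. The second factor is the fraction of this effective noise that cannot be assigned to either $w$ or $\theta_0$.

In its simplest form, our estimator computes a pilot $\tilde\theta$ from the first $n-m$ rows and the residual $r=y'-X'\tilde\theta$ on the last $m$ rows. It then returns
$$\widehat\sigma^2=\frac{m+p}{m^2}\|r\|^2-\frac1{m^2}\|X'^{T}r\|^2.\tag{1.3}$$
This is the formula of [BEM13] with the degrees of freedom set to zero, and essentially that of [Dic14]. The difficulty is that $n$ appears in the exponent of $T_k$, so holding out a fixed fraction of the rows can cost a power of $n$. We prove that for every signal *some* split loses only a constant factor, and that the data can find it.

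The lower bound cannot follow the usual comparison with pure noise, because for $p\ll n^2$ the hardest signals are easy to detect. We show instead that a suitable sparse signal, together with $w$, has the Fisher information of Gaussian noise of variance $T_k\sigma^2$, up to a constant. We then show that a bound on Fisher information alone is enough to hide a second, faint signal.

Several ingredients are borrowed. The pilot uses predictive least squares [Ris86] and an exponential-weights argument in the tradition of [Vov90, YB99]. Moment estimators on a split sample appear in [NvdG13, VG18], and our thresholded version adapts [CCT17]. The masking signal is related to the "nothing" phase of [RXZ19]. The hiding argument uses Föllmer's drift [Föl85, Leh13], and inequalities of the type (7.3) are studied in [Bob22].

Section 2 describes the resulting phase diagram. Section 3 fixes notation and recalls standard facts. Section 4 defines the estimator and states the results. All proofs are in Sections 5–7.

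## 2 The Phase Diagram

The following statements come from evaluating (1.2). Throughout, $k\le(1-\varepsilon)n$.

**The classical range.** If $k\Lambda=O(n)$, then $T_k\asymp1$ and the rate is $n^{-1/2}+(k/n)\log(1+\sqrt p/k)$. This is the rate expected from [VG18, CCC+22].

**Proportional dimensions.** If $p/n$ is bounded, as in [BEM13], the rate is $n^{-1/2}$. It does not change at the Donoho–Tanner curve. The boundary is $k/n=1$ (see Remark 1).

**Polynomial dimensions.** Let $p\asymp n^\gamma$ with $1<\gamma<2$, and $k=\lfloor\rho n\rfloor$. Then $\psi\asymp\sqrt p/n$, and
$$\Phi\asymp n^{-a},\qquad a=1-\frac\gamma2-\frac{2\rho(\gamma-1)}{1-\rho}.$$
With $\rho_c=(2-\gamma)/(3\gamma-2)$, there are three cases.

| Sparsity | Minimax error for $\log\sigma^2$ |
|---|---|
| $\rho<\rho_c$ | $\asymp n^{-a}$ |
| $\rho=\rho_c$ | $\asymp1$ |
| $\rho>\rho_c$ | $\asymp\log n$ |

For example, with $p=n^{3/2}$ the noise level can be estimated up to $k=n/5$. Estimating $\theta_0$ with squared error $O(\sigma^2)$ requires $k=O(n/\log n)$.

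**Quadratic dimensions and beyond.** If $p=n^2$ and $k\sim b\,n\log\log n/\log n$, then $\Phi=(\log n)^{2b-1+o(1)}$, so the transition is at $b=1/2$. If $p\asymp n^\gamma$ with $\gamma>2$, consistency holds exactly when $k\log n=o(n)$.

## 3 Background and Notations

### 3.1 Preliminaries and Definitions

Fix $\varepsilon\in(0,1)$, $\kappa\ge3$ and $\alpha\in(0,1/4)$. The constants $c,C,C_1,\dots,n_0$ are positive and depend only on these three numbers. Unnumbered constants may change between lines. We write $x_i$ for the $i$-th row of $X$ and $\|\cdot\|$ for the Euclidean norm.

**Definition 1.** A triple $(n,p,k)$ is *admissible* if $n\ge n_0$, $n\le p\le2^n$ and $1\le k\le(1-\varepsilon)n$. A noise law is *admissible* if it has mean zero, variance $\sigma^2\in(0,\infty)$ and fourth moment at most $\kappa\sigma^4$.

For admissible triples, $1\le\Lambda\le n$ and $1\le k_*\le k$. We define $T_j$ by the same formula as $T_k$, with $T_0=1$. The sequence $T_j$ is increasing, and $\binom pj\le T_j^{(n-j)/2}$.

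**Definition 2.** The *minimax error* $\mathsf M(n,p,k)$ is the infimum of the numbers $t$ for which some, possibly randomized, estimator satisfies
$$\mathbb P\big\{|\log(\widehat\sigma^2/\sigma^2)|>t\big\}\le\alpha$$
for every $\theta_0$ with $\|\theta_0\|_0\le k$ and every admissible noise law.

In the *general Gaussian design model*, the rows of $X$ are iid $\mathsf N(0,\Sigma)$ with $\Sigma$ known and positive definite. Model (1.1) is the *standard* case $\Sigma=I$. With $\|h\|_\Sigma^2=h^T\Sigma h$, define
$$R(\theta)=\sigma^2+\|\theta-\theta_0\|_\Sigma^2,\qquad t_j=\min_{\|\theta\|_0\le j}R(\theta).$$

### 3.2 Standard Facts

**(F1)** [DG03, Lemma 2.2] Let $E\subset\mathbb R^n$ be a uniformly random subspace of codimension $d$. For fixed $w\ne0$ and $\beta<1$,
$$\mathbb P\{\operatorname{dist}(w,E)^2\le\beta(d/n)\|w\|^2\}\le(e\beta)^{d/2}.$$

**(F2)** Fit least squares on $i\ge j+2$ observations with $j$ centered Gaussian regressors and independent centered errors of variance $t$. The expected squared prediction error on a new observation is $t(i-1)/(i-j-1)$. This follows from the mean of the inverse Wishart law.

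**(F3)** Let $P_1$ and $P_0$ be mixtures of laws of $(X,y)$ over $k$-sparse signals, with Gaussian noise of variance $\sigma^2$ and $\sigma^2+\Delta$ respectively. If $\mathrm{TV}(P_0,P_1)\le1/2$, then $\mathsf M\ge\frac12\log(1+\Delta/\sigma^2)$. Indeed, a more accurate estimator would give a test with total error at most $2\alpha<1/2$.

**(F4)** Suppose $B_s-\int_0^s\beta_u\,du$ is a Brownian motion in a filtration $\mathcal H$, where $\beta$ is adapted and $\mathbb E\int\|\beta_u\|du<\infty$. If $B$ is adapted to a smaller filtration $\mathcal G$, then $B_s-\int_0^s\mathbb E[\beta_u|\mathcal G_u]\,du$ is a $\mathcal G$-Brownian motion. This is the innovation theorem, a consequence of Lévy's characterization.

## 4 Main Results

### 4.1 Standard Gaussian Design Model

We first define the two stages of the estimator. Let
$$\mathcal J=\{0\le j\le(1-\varepsilon)n:\ T_j\le n^2\},$$
and let $\mathcal M$ be the set of powers of two in $[\sqrt n,n/2]$.

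**Definition 3** (pilot)**.**

(a) For $j\in\mathcal J$, a set $S\subset[p]$ of size $j$, and $j+2\le i\le n$, let $\widehat\theta_{S,i}\in\mathbb R^p$ be the least squares fit on the columns in $S$ and the first $i$ rows. Its past prediction loss is
$$L_{S,i}=\sum_{l=j+2}^{i-1}a_l\big(y_{l+1}-\langle x_{l+1},\widehat\theta_{S,l}\rangle\big)^2,\qquad a_l=\frac{l-j-1}{l-1}.$$

(b) For each $(j,i)$, rank the sets of size $j$ by increasing $L_{S,i}$, breaking ties by a fixed rule. Draw $n^5$ sets independently, with probability proportional to $1/\mathrm{rank}$. For $m\in\mathcal M$, let $\mathcal L_m$ consist of the zero vector and all drawn fits $\widehat\theta_{S,i}$ with $i\le n-2m$.

(c) Let $V_m(\theta)$ be the mean squared residual of $\theta$ on rows $n-2m+1,\dots,n-m$, and let $\tilde\theta_m$ minimize $V_m$ over $\mathcal L_m$. Set
$$\widehat U=\min_{m\in\mathcal M}(n/m)^2\,V_m(\tilde\theta_m),$$
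and let $\widehat m$ attain this minimum.

The pilot uses neither $k$ nor $\sigma$.

**Definition 4** (noise estimator)**.** Let $(X',y')$ be the last $m$ rows. Put $r=y'-X'\tilde\theta_m$ and $Z=X'^Tr/\|r\|$, reading $r/\|r\|$ as a fixed unit vector if $r=0$. For a threshold $\xi>0$ and $g\sim\mathsf N(0,1)$, let
$$G_\xi(z)=(z^2-b_\xi)\mathbf 1\{|z|\le\xi\},\qquad b_\xi=\mathbb E\big[g^2\,\big|\,|g|\le\xi\big],$$
and let $G_0=0$. Define
$$Q=\|Z\|^2-p-\sum_{j\notin\operatorname{supp}\tilde\theta_m}G_\xi(Z_j),\qquad\widehat\sigma_m^2(\xi)=\frac{\|r\|^2}{m}\Big(1-\frac Qm\Big).$$

For $\xi=0$ this is (1.3). We can now state the main result.

**Theorem 4.1.** *For every admissible triple,*
$$c\log(1+\Phi)\le\mathsf M(n,p,k)\le C\log(1+\Phi).$$
*The lower bound holds even if the noise is known to be Gaussian.*

When $\Phi$ is small, the rate is attained by $\widehat\sigma^2_{\widehat m}(\xi)$ with
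$$\xi=0\ \text{ if }\sqrt p\le ek_*,\qquad\xi^2=8\log(\sqrt p/k_*)\ \text{ otherwise}.\tag{4.1}$$

**Corollary 4.2.** *Consider a sequence of admissible triples with $n\to\infty$. There is an estimator with $\widehat\sigma^2/\sigma^2\to1$ in probability, uniformly over $k$-sparse signals and admissible noise laws, if and only if $\Phi\to0$.*

**Remark 1.** Some restriction like $k<n$ is necessary. If $k\ge n$, give the first $n$ coordinates of $\theta_0$ the prior $\mathsf N(0,A^2I)$, and let $X_0$ denote the corresponding columns. Given $X$, we have $y\sim\mathsf N(0,A^2X_0X_0^T+\sigma^2I)$. Any two values of $\sigma$ become indistinguishable as $A\to\infty$.

**Remark 2.** Once $T_k$ exceeds a constant, Lemma 5.4 shows that every estimator $\widehat\theta$ has $\|\widehat\theta-\theta_0\|^2\ge cT_k\sigma^2$ with probability at least $24/25$, for some $k$-sparse $\theta_0$. When $T_k\to\infty$ and $\Phi\to0$, the noise level is therefore recovered even though it is a vanishing fraction of the best worst-case prediction error.

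**Remark 3.** The pilot takes exponential time, and we make no claim about efficient algorithms. Resampling column $j$ of $X$ changes the noise variance to $\sigma^2+\theta_{0,j}^2$. A consistent estimator thus tests $\theta_{0,j}=0$ against $|\theta_{0,j}|\ge\sigma$ with vanishing error, whatever the sizes of the other coefficients. We know of no polynomial-time test with this property when $k\Lambda\gg n$.

### 4.2 General Gaussian Design Model

For general $\Sigma$, keep Definition 3 and take $Z=\Sigma^{-1/2}X'^Tr/\|r\|$ in Definition 4.

**Theorem 4.3.** *Let $n_0\le n\le p\le2^n$ and $\widehat\sigma^2=\widehat\sigma^2_{\widehat m}(0)$. For every positive definite $\Sigma$, every $\theta_0\in\mathbb R^p$ and every admissible noise law, with probability at least $1-\alpha$,*
$$|\widehat\sigma^2-\sigma^2|\le C\,\frac{\sqrt p}{n}\,\widehat U\qquad\text{and}\qquad\widehat U\le C\min_{j\in\mathcal J}T_j\,t_j.$$

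Thus $\widehat\sigma^2\pm C\widehat U\sqrt p/n$ is a confidence interval whose validity needs no assumption on $\theta_0$ or on the spectrum of $\Sigma$. Its length adapts to approximate sparsity. For $\Sigma=I$, it attains the rate of Theorem 4.1 simultaneously for all $k$ with $k_*\ge\sqrt p$ and $\Phi\le c$. This includes the whole region $\rho<\rho_c$. We prove the matching lower bound only for $\Sigma=I$.

---

# Supplementary Material

## 5 Proof of Main Results

The upper bounds rest on two lemmas, proved in Section 6. The lower bound rests on two more, proved in Section 7.

### 5.1 Upper Bounds

**Lemma 5.1.** *In the general Gaussian design model, for every $\theta_0$, with probability at least $1-\alpha/2$,*
$$(n/\widehat m)^2R(\tilde\theta_{\widehat m})\le2\widehat U\qquad\text{and}\qquad\widehat U\le C_1\min_{j\in\mathcal J}T_jt_j.$$

**Lemma 5.2.** *Assume either that $\xi=0$, or that $\xi\ge1$, $\Sigma=I$ and $\|\theta_0\|_0\le n$. Put*
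$$\Gamma(x)=\sqrt n+\sqrt p\,e^{-\xi^2/8}+\xi^2\sum_{j:\,\theta_{0,j}\ne0}\min\Big\{1,\frac{\xi^2x}{\theta_{0,j}^2}\Big\}.$$
*Let $m\in\mathcal M$ and $R=R(\tilde\theta_m)$. For every $t>0$,*
$$\mathbb P\Big\{|\widehat\sigma_m^2(\xi)-\sigma^2|>t\,\frac Rm\,\Gamma\Big(\frac Rm\Big)\Big\}\le\frac Ct+\frac Cm.$$

Apply Lemma 5.2 to each $m\in\mathcal M$, with $t$ a large constant times $n/m$. Since $\sum_{\mathcal M}m\le n$ and $\sum_{\mathcal M}1/m\le2/\sqrt n$, the failure probabilities sum to at most $\alpha/2$. On the event of Lemma 5.1 we have $R(\tilde\theta_{\widehat m})/\widehat m\le\widehat U/n$, and $\Gamma$ is nondecreasing. Hence, with probability at least $1-\alpha$,
$$|\widehat\sigma^2_{\widehat m}(\xi)-\sigma^2|\le C\,\frac{\widehat U}{n}\,\Gamma\Big(\frac{\widehat U}n\Big),\qquad0<\widehat U\le C_1\min_{j\in\mathcal J}T_jt_j.\tag{5.1}$$

*Proof of Theorem 4.3.* Take $\xi=0$ in (5.1), so that $\Gamma\le2\sqrt p$. ∎

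*Proof of Theorem 4.1, upper bound.* Write $T=T_k$.

**Case 1: $T\le n^2$.** Then $\{0,\dots,k\}\subset\mathcal J$. Choose $\xi$ by (4.1) and work on the event (5.1). Since $t_k=\sigma^2$,
$$u:=\frac{\widehat U}{C_1T\sigma^2}\in(0,1].$$
We claim that
$$\Gamma(\widehat U/n)\le C\,\frac{n\Phi}{T}\,u^{-1/2}\log(e+\Phi).\tag{5.2}$$
Note that $n\Phi/T=\sqrt n+n\psi$. If $\xi=0$, then $\sqrt p\le Cn\psi$ and (5.2) follows.

Suppose $\xi>0$. Then $\sqrt pe^{-\xi^2/8}=k_*\le\xi^2k_*\le8n\psi$. Let $\vartheta_1\le\vartheta_2\le\cdots$ be the magnitudes of the nonzero entries of $\theta_0$. Deleting the $l$ smallest gives $t_{k-l}\le\sigma^2+l\vartheta_l^2$. Also, $j\log(ep/j)\le j\Lambda+k$ for $j\le k$, so
$$\log T_{k-l}\le\log T-l\Lambda/n+2/\varepsilon.$$
Since $l/k_*\le1+l\Lambda/n$, we get $T_{k-l}\le C_2Te^{-l/k_*}$ with $C_2=e^{1+2/\varepsilon}$. By (5.1),
$$\widehat U\le C_1C_2Te^{-l/k_*}(\sigma^2+l\vartheta_l^2).$$
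For $l\ge k_*\log(2C_2/u)$, the term containing $\sigma^2$ is at most $\widehat U/2$. For these $l$,
$$\frac{\xi^2\widehat U}{n\vartheta_l^2}\le\frac{C\xi^2Tl}{n}e^{-l/k_*}\le C\Phi\,e^{-l/(2k_*)}.$$
The sum in $\Gamma(\widehat U/n)$ is therefore at most $k_*\log(2C_2/u)+Ck_*\log(e+\Phi)$. This proves (5.2).

Together, (5.1) and (5.2) give
$$|\widehat\sigma^2_{\widehat m}(\xi)/\sigma^2-1|\le K\sqrt u,\qquad K=C\Phi\log(e+\Phi).$$
Take as the final estimator $\widehat\sigma^2=\max\{\widehat\sigma^2_{\widehat m}(\xi),\ \widehat U/(C_1T)\}$. Then
$$(1+K)^{-2}\le\max\{1-K\sqrt u,\ u\}\le\widehat\sigma^2/\sigma^2\le1+K,$$
where the first inequality follows by comparing $\sqrt u$ with $1/(1+K)$. The error is at most $2\log(1+K)\le C\log(1+\Phi)$.

**Case 2: $T>n^2$.** Here $\Phi\ge T^{3/4}$, so an error of $C\log T$ suffices. Let
$$\widehat\sigma^2=n^{-1}\min_{|S|=k}\operatorname{dist}(y,\operatorname{span}X_S)^2.$$
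Clearly $\widehat\sigma^2\le\|w\|^2/n$.

For each $S$, let $E_S$ be the span of the columns of $X_S$ and of $X_{S^c}\theta_{0,S^c}$. If $\theta_{0,S^c}=0$, replace the last vector by an independent Gaussian one. Then $E_S$ is a uniformly random subspace of codimension $d=n-k-1\ge(n-k)/2$, independent of $w$. Moreover, $\operatorname{dist}(y,\operatorname{span}X_S)\ge\operatorname{dist}(w,E_S)$.

Apply (F1) with $\beta=(eT)^{-2}$ and sum over the at most $T^{(n-k)/2}$ sets $S$. With probability at least $1-e^{-d/2}$, we get $\widehat\sigma^2\ge cT^{-2}\|w\|^2/n$. Finally, $\|w\|^2/(n\sigma^2)\in[1/2,3/2]$ with probability at least $1-4\kappa/n$. ∎

### 5.2 Lower Bound

Split the design as $X=[X_1,X_2]$, where $X_1$ has $\lfloor p/2\rfloor$ columns. Let $\theta$ be a bounded random vector and $w\sim\mathsf N(0,\sigma^2I_n)$, with $\theta$, $w$, $X$ independent. Put $z=X_1\theta+w$, let $f$ be the density of $z$ given $X_1$, and define
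$$J=\mathbb E\|\nabla\log f(z)\|^2.$$

**Lemma 5.3.** *Choose $k_2$ disjoint blocks of $M$ columns of $X_2$. Let $\eta$ have one entry equal to $a>0$ at an independent uniform position in each block, and zeros elsewhere. Put $\Delta=k_2a^2$. Let $P_1$ be the law of $(X,z+X_2\eta)$, and let $P_0$ be the law of $(X,z+\sqrt\Delta\,g)$ with an independent $g\sim\mathsf N(0,I_n)$. For every $K>0$,*
$$\mathrm{TV}(P_0,P_1)\le\frac JK+\sqrt{\frac{k_2(e^{Ka^2}-1)}{2M}}.$$

**Lemma 5.4.** *There is a constant $C_3$ with the following property. If $T_k\ge C_3$, then $k_*=n/\Lambda$, and there exist $\sigma>0$ and a bounded random vector $\theta$ with $\|\theta\|_0\le k-\lfloor k_*\rfloor$ such that*
$$J\le\frac{Cn}{T_k\sigma^2}.$$
*Moreover, every estimator based on $(X_1,z)$ has $\|\widehat\theta-\theta\|^2\ge cT_k\sigma^2$ with probability at least $24/25$.*

*Proof of Theorem 4.1, lower bound.* If $T_k\ge C_3$, take $(\theta,\sigma)$ from Lemma 5.4. Otherwise take $\theta=0$ and $\sigma=1$, so that $J=n$. In both cases $J\le Cn/(T_k\sigma^2)$.

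Apply Lemma 5.3 with
$$k_2=\lfloor\min\{k_*,\sqrt p\}\rfloor,\qquad M=\Big\lfloor\frac p{2k_2}\Big\rfloor,\qquad K=4J,\qquad a^2=\frac1K\log\Big(1+\frac M{8k_2}\Big).$$
Then $\mathrm{TV}(P_0,P_1)\le1/2$. Under $P_1$ the signal $(\theta,\eta)$ is $k$-sparse and the noise variance is $\sigma^2$. Under $P_0$ the signal is $(\theta,0)$ and the noise variance is $\sigma^2+\Delta$. Since $M\ge p/(4k_2)$,
$$\Delta\ge\frac{k_2}{4J}\log\Big(1+\frac p{32k_2^2}\Big)\ge\frac{c\,n\psi}{J}\ge c\,T_k\psi\,\sigma^2.$$
For the middle inequality, use $n\psi\le\sqrt p$ when $k_*\ge\sqrt p$, and $k_*/2\le k_2\le k_*$ otherwise. By (F3),
$$\mathsf M\ge\tfrac12\log(1+cT_k\psi).$$

It remains to account for the term $T_kn^{-1/2}$ in $\Phi$. If $T_k<C_3$, take $\theta_0=0$ and compare the variances $1$ and $1+n^{-1/2}$. The Kullback–Leibler divergence is at most $1/4$, so (F3) gives $\mathsf M\ge cn^{-1/2}$.

If $T_k\ge C_3$, we show that $\psi\ge cn^{-1/2}$. When $k_*\ge\sqrt n$, monotonicity of $x\mapsto x\log(1+\sqrt p/x)$ gives $n\psi\ge\sqrt n\log2$. When $k_*=n/\Lambda<\sqrt n$, we have $\Lambda>\sqrt n$, and
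$$\log(\sqrt p/k_*)\ge(\Lambda-1-\log n)/2\ge\Lambda/4,$$
so that $\psi\ge1/4$.

In all cases $\mathsf M\ge\frac12\log(1+c\Phi)\ge c\log(1+\Phi)$. ∎

*Proof of Corollary 4.2.* If $\Phi\to0$, apply the upper bound with $\alpha$ tending to zero slowly enough. Conversely, uniform consistency implies $\mathsf M\to0$, and hence $\Phi\to0$. ∎

## 6 Proof of Auxiliary Lemmas for the Upper Bound

### 6.1 Proof of Lemma 5.1

Fix $j\in\mathcal J$ minimizing $T_jt_j$, and write $T=T_j$ and $t=t_j$. Let $\mathcal F_i$ be generated by the first $i$ rows of $(X,y)$.

**Step 1: accurate fits have non-negligible weight at some time.** Let $A\ge1$ be a constant to be chosen. Call a set $S$ of size $j$ *good at time $i$* if
$$\|\widehat\theta_{S,i}-\theta_0\|_\Sigma^2\le A\,T\,t\,\Big(\frac{n-i}n\Big)^2.$$
Define
$$W_i=\sum_{|S|=j}e^{-L_{S,i}/(2t)},\qquad\pi_i(S)=\frac{e^{-L_{S,i}/(2t)}}{W_i},\qquad m_0=\Big\lceil\max\Big\{4\sqrt n,\frac{\varepsilon n}{4\sqrt T}\Big\}\Big\rceil.$$
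Let $\mathcal E_i\in\mathcal F_i$ be the event that the good sets have $\pi_i$-mass below $n^{-2}$. Let $\mathcal E$ be the intersection of these events over $j+2\le i\le n-m_0$. There are $d=n-j-m_0-1\ge\varepsilon n/2$ such times. We show that $\mathcal E$ is unlikely.

For fixed $h$ and $a>0$, a Gaussian integral conditional on $w_{i+1}$ gives
$$\mathbb E\exp\Big(-\frac a{2t}\big(\langle x_{i+1},h\rangle+w_{i+1}\big)^2\Big)\le\Big(1+\frac{a\|h\|_\Sigma^2}t\Big)^{-1/2}.$$
Put $b_i=(a_iAT)^{-1/2}\,n/(n-i)$. Since $T\le n^2$, we have $b_i\ge n^{-2}$ once $n\ge\sqrt A$. Treating good and other sets separately, on $\mathcal E_i$ we obtain
$$\mathbb E[W_{i+1}\mid\mathcal F_i]\le(n^{-2}+b_i)W_i\le2b_iW_i.$$
Both $\prod_ia_i^{-1}$ and $\prod_in/(n-i)$ are at most $n^n/n!\le e^n$. Also $W_{j+2}=\binom pj\le T^{(n-j)/2}$. Iterating,
$$\mathbb E[W_{n-m_0+1}\mathbf 1_{\mathcal E}]\le T^{(m_0+1)/2}\,2^ne^{3n/2}A^{-d/2}\le e^{4n}A^{-\varepsilon n/4}.\tag{6.1}$$
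The last step uses $T^{(m_0+1)/2}\le e^n$, which follows from $\log T\le\min\{2\log n,\sqrt T\}$.

Now let $S_0$ be a set of size $j$ supporting a minimizer $\theta^*$ in the definition of $t_j$. By optimality, $\langle x_i,\theta_0-\theta^*\rangle$ is uncorrelated with $x_{i,S_0}$, and hence independent of it. Thus (F2) gives $\mathbb EL_{S_0,n}\le nt$.

By Markov's inequality, $W_{n-m_0+1}\ge e^{-2n/\alpha}$ with probability at least $1-\alpha/4$. Combined with (6.1), this gives $\mathbb P(\mathcal E)\le\alpha/4+e^{-n}$ for a large enough constant $A$.

**Step 2: an accurate fit is drawn.** Outside $\mathcal E$, let $i\le n-m_0$ be the first time at which $\mathcal E_i$ fails. Weights decrease with rank, so $\pi_i(S)\le1/\mathrm{rank}(S)$. The normalizing constant in Definition 3(b) is at most $1+\log\binom pj\le n^2$. Given the data, each draw at $(j,i)$ is therefore good with probability at least $n^{-4}$. Some draw is good with probability at least $1-e^{-n}$.

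Let $\theta^\circ$ be the corresponding fit, and let $m$ be the largest power of two with $2m\le n-i$. Then $m>(n-i)/4\ge m_0/4$. It follows that $m\in\mathcal M$, $\theta^\circ\in\mathcal L_m$, and
$$(n/m)^2R(\theta^\circ)\le16ATt+(4n/m_0)^2\sigma^2\le CTt.\tag{6.2}$$

**Step 3: validation.** For each $m\in\mathcal M$, the list $\mathcal L_m$ has at most $n^7+1$ elements and is independent of the rows defining $V_m$. By Chebyshev's inequality, the mean squared noise on those rows is within $\sigma^2/4$ of $\sigma^2$, except with probability $16\kappa/m$.

Condition on such a noise vector. Fix $\theta\in\mathcal L_m$ and let $h=\theta_0-\theta$. Gaussian tail bounds show that, except with probability $Ce^{-cm}$:

- the mean of $\langle x_i,h\rangle^2$ over these rows is within $\|h\|_\Sigma^2/4$ of $\|h\|_\Sigma^2$;
- the mean of $2w_i\langle x_i,h\rangle$ is at most $\sigma\|h\|_\Sigma/2\le R(\theta)/4$ in absolute value.

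Since $m\ge\sqrt n$, a union bound shows that with probability at least $1-C/\sqrt n$,
$$\tfrac12R(\theta)\le V_m(\theta)\le\tfrac32R(\theta)\qquad\text{for all }m\in\mathcal M,\ \theta\in\mathcal L_m.$$
The left inequality gives the first claim of the lemma. The right inequality and (6.2) give the second. The total failure probability is at most $\alpha/2$ for $n\ge n_0$. ∎

### 6.2 Proof of Lemma 5.2

Condition on $\tilde\theta_m$, which is independent of the last $m$ rows. Let $h=\theta_0-\tilde\theta_m$, so that $r=X'h+w'$. When $\xi=0$, replacing $(X',h)$ by $(X'\Sigma^{-1/2},\Sigma^{1/2}h)$ reduces the problem to $\Sigma=I$. We therefore assume $\Sigma=I$.

Let $u=h/\|h\|$, with $u=0$ if $h=0$. Put
$$\zeta=X'u,\qquad s=\langle\zeta,r\rangle/m,\qquad b=\langle\zeta,r/\|r\|\rangle.$$
The matrix $X'(I-uu^T)$ is independent of $(\zeta,w')$. Hence we may write
$$Z=bu+(I-uu^T)g,$$
where $g\sim\mathsf N(0,I_p)$ is independent of $(\zeta,w')$. Since $b^2\|r\|^2=m^2s^2$,
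$$\widehat\sigma_m^2(\xi)-\sigma^2=\Big(\frac{\|r\|^2}m-R\Big)-\big(s^2-\|h\|^2\big)-\frac{\|r\|^2}{m^2}(Q-b^2).\tag{6.3}$$

The variable $\|r\|^2/m$ has mean $R$ and variance at most $CR^2/m$. The variable $s$ has mean $\|h\|$ and variance at most $2R/m$. So the first two terms of (6.3) have expected absolute value at most $CR/\sqrt m\le C(R/m)\sqrt n$. Also, $\|r\|^2\le2mR$ except with probability $C/m$. By Markov's inequality, it remains to prove
$$\mathbb E|Q-b^2|\le C\,\Gamma(R/m).\tag{6.4}$$

If $\xi=0$, then $Q-b^2+p$ is chi-square with $p-1$ or $p$ degrees of freedom, and (6.4) follows.

Suppose $\xi\ge1$. Let $S=\operatorname{supp}\tilde\theta_m$ and $H=S\cup\operatorname{supp}\theta_0$. Then $|H|\le2n$, and $u$ is supported on $H$. With $F(x)=x^2-1-G_\xi(x)$,
$$Q-b^2=\Big(\sum_{j\in H}Z_j^2-b^2-|H|\Big)+\sum_{j\notin H}F(g_j)-\sum_{j\in H\setminus S}G_\xi(Z_j).$$
As in the case $\xi=0$, the first term has expected absolute value at most $C\sqrt n$.

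The summands of the second term are independent and centered. Since $F-(b_\xi-1)$ vanishes on $[-\xi,\xi]$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}F(g_j)\le\mathbb E\big[(g_j^2-b_\xi)^2\mathbf 1\{|g_j|>\xi\}\big]\le Ce^{-\xi^2/4}.$$
This term contributes at most $C\sqrt pe^{-\xi^2/8}$.

For the third term, use $|G_\xi(x)|\le\xi^2\mathbf 1\{|x|\le\xi\}$. Fix $j\in H\setminus S$, so that $h_j=\theta_{0,j}\ne0$, and put $q=m\theta_{0,j}^2/R$. The event $\{s\ge\|h\|/2,\ \|r\|^2\le2mR\}$ fails with probability at most
$$\frac{8R}{m\|h\|^2}+\frac Cm\le\frac Cq.$$
On this event, $(bu_j)^2\ge q/8$. Given $(\zeta,w')$, the variable $Z_j$ has mean $bu_j$ and variance at most one. If $q\ge32\xi^2$, Chebyshev's inequality therefore gives $\mathbb P\{|Z_j|\le\xi\}\le C/q$. For every $q$, it follows that
$$\mathbb P\{|Z_j|\le\xi\}\le C\min\{1,\xi^2/q\}.$$
Summing over $j$ proves (6.4). ∎

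## 7 Proof of Auxiliary Lemmas for the Lower Bound

### 7.1 Proof of Lemma 5.3

Let $B$ be a Brownian motion in $\mathbb R^n$, independent of $(X_1,\theta)$. Realize the noise as $w=B_{\Delta+\sigma^2}-B_\Delta$, and set $y=z+B_\Delta$.

For $1\le l\le k_2$, place the vector $(B_{la^2}-B_{(l-1)a^2})/a$ at a uniform position in block $l$. Fill the remaining columns of $X_2$ with independent standard Gaussian vectors. The resulting pair $(X,y)$ has law $P_1$. Under $P_0$, the pair $(X_1,y)$ has the same law as here, but $X_2$ is independent of it.

**The drift of $B$ given the data.** For $s\le\Delta$, let $\mathcal G_s$ be generated by $X_1$, $y$ and $(B_u)_{u\le s}$. Let $\mathcal H_s$ be generated by these and $\theta$. In the filtration $\mathcal H$, the process $B$ is a Brownian bridge with drift
$$\frac{B_{\Delta+\sigma^2}-B_s}{\Delta+\sigma^2-s}=\frac{\mathbb E[w\mid\mathcal H_s]}{\sigma^2}.$$
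By (F4), $B_s=W_s+\int_0^sS_u\,du$, where $W$ is a $\mathcal G$-Brownian motion and $S_s=\mathbb E[w\mid\mathcal G_s]/\sigma^2$.

The process $S$ is a martingale, with terminal value
$$S_\Delta=\mathbb E[w\mid X_1,z]/\sigma^2=-\nabla\log f(z).$$
Doob's inequality gives $\mathbb P\{\sup_{s\le\Delta}\|S_s\|^2>K\}\le J/K$.

**Truncating the drift.** Define
$$\tilde S_s=S_s\mathbf 1\{\|S_s\|^2\le K\},\qquad\tilde B_s=W_s+\int_0^s\tilde S_u\,du.$$
Keep $(X_1,y)$ unchanged, and build $X_2$ from the increments of $\tilde B$ instead of $B$. Call the resulting law $\tilde P$. Then $\mathrm{TV}(P_1,\tilde P)\le J/K$.

Condition on $\mathcal G_{(l-1)a^2}$. By Girsanov's theorem and data processing, the $l$-th normalized increment of $\tilde B$ has a density $\ell$ with respect to the standard Gaussian measure $\gamma_n$, and
$$\int\ell^2\,d\gamma_n\le\mathbb E\Big[\exp\Big(\int\langle\tilde S,dW\rangle+\tfrac12\int\|\tilde S\|^2ds\Big)\,\Big|\,\mathcal G_{(l-1)a^2}\Big]\le e^{Ka^2}.$$
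The integrals in the exponent run over $[(l-1)a^2,la^2]$.

The columns $(v_1,\dots,v_M)$ of block $l$ thus have conditional density $M^{-1}\sum_i\ell(v_i)$ with respect to $\gamma_n^{\otimes M}$. Its chi-square divergence, and hence its Kullback–Leibler divergence, is at most $(e^{Ka^2}-1)/M$.

The pair $(X_1,y)$ and the earlier blocks are functions of $\mathcal G_{(l-1)a^2}$ and of independent auxiliary randomness. The chain rule and convexity of the divergence give
$$\mathrm{KL}(\tilde P\,\|\,P_0)\le k_2(e^{Ka^2}-1)/M.$$
Pinsker's inequality completes the proof. ∎

### 7.2 Fisher Information and Posterior Spread

In this subsection the prior $\pi$ of $\theta$ is supported on $\{\sigma^2+\|\theta\|^2\le v\}$. For two vectors in this set, put
$$D=2\sigma^2+\|\theta-\theta'\|^2\le4v.$$
For $i\le n$, let $\mathbb E_i$ denote expectation when $\theta$ and $\theta'$ are independent draws from the posterior given the first $i$ rows of $(X_1,z)$, averaged over those rows. Thus $\mathbb E_0$ refers to two independent draws from $\pi$.

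We will use the variables $Y=\langle x,\theta\rangle+\sigma g$ and $Y'=\langle x,\theta'\rangle+\sigma g'$, where $x,g,g'$ are independent and standard Gaussian. Given $(\theta,\theta')$, they are centered and jointly Gaussian, with variances at most $v$ and $\operatorname{Var}(Y-Y')=D$.

**Lemma 7.1.** *For every $i\le n$ and every function $\chi(\theta,\theta')\ge0$,*
$$(\mathbb E_i\chi)^2\le\mathbb E_0\big[\chi^2(4v/D)^{n/2}\big].\tag{7.1}$$

*Proof.* Let $\varphi_\theta(t)$ be the density of the first $i$ responses at $t\in\mathbb R^i$, given $\theta$ and $X_1$. Applying the Cauchy–Schwarz inequality to the inner integral,
$$\mathbb E_i\chi=\mathbb E_{X_1}\!\int\frac{\iint\chi\,\varphi_\theta\varphi_{\theta'}\,d\pi\,d\pi}{\int\varphi_\theta\,d\pi}\,dt\le\mathbb E_{X_1}\!\int\Big(\iint\chi^2\varphi_\theta\varphi_{\theta'}\,d\pi\,d\pi\Big)^{1/2}dt.$$
A second application, with the weight $e^{-\|t\|^2/(4v)}$, gives
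$$(\mathbb E_i\chi)^2\le(4\pi v)^{i/2}\,\mathbb E_0\Big[\chi^2\int e^{\|t\|^2/(4v)}\,\mathbb E_{X_1}[\varphi_\theta(t)\varphi_{\theta'}(t)]\,dt\Big].$$

The inner expectation factors over the rows. The factor for row $l$ is the joint density of $(Y,Y')$ at $(t_l,t_l)$. This equals $(2\pi D)^{-1/2}$ times the conditional density of $Y$ given $Y=Y'$, which is a centered Gaussian density of variance at most $v$. Integrating it against $e^{t_l^2/(4v)}$ gives at most $\sqrt2$.

Each row therefore contributes at most $(4v/D)^{1/2}$ in total. Since $4v/D\ge1$, we may replace $i$ by $n$. ∎

**Lemma 7.2.** *We have*
$$J\le\frac{Cn}{v}\,\mathbb E_{n-1}\big[(v/D)^4\big].\tag{7.2}$$

*Proof.* By scaling, assume $v=1$. Let $q$ be the conditional density of $z_n$ given $X_1$ and $z_1,\dots,z_{n-1}$. The rows are exchangeable, so $J=n\,\mathbb E\int q'^2/q$.

We first show that every smooth positive density satisfies
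$$\int\frac{q'^2}q\le4+2\int|q''|+4\int|q'''|.\tag{7.3}$$
Let $\mu(t)=\sup_{|s-t|\le1}|q''(s)|$. By Taylor's formula and positivity,
$$q(t)-h|q'(t)|+h^2\mu(t)/2\ge0\qquad\text{for }0\le h\le1.$$
If $0<|q'|\le\mu$, take $h=|q'|/\mu$ to get $q'^2\le2q\mu$. If $|q'|>\mu$, take $h=1$ to get $|q'|\le2q$. In all cases $q'^2/q\le4q+2\mu$. Since $\mu(t)\le\int_{t-1}^{t+1}(|q''|/2+|q'''|)$, integration gives (7.3).

Let $\hat q$ be the characteristic function of $q$. For $l=2,3$, the Cauchy–Schwarz inequality and Plancherel's identity give
$$\Big(\int|q^{(l)}|\Big)^2\le C\int(1+t^2)\,q^{(l)}(t)^2\,dt\le C\int(1+\omega^6)\big(|\hat q(\omega)|^2+|\hat q'(\omega)|^2\big)d\omega.$$
The last row of $X_1$ is independent of the posterior given the other rows. Taking it as $x$ in the definition of $(Y,Y')$, we obtain
$$\mathbb E|\hat q(\omega)|^2=\mathbb E\,e^{\mathrm i\omega(Y-Y')}=\mathbb E_{n-1}\,e^{-D\omega^2/2},$$
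$$\mathbb E|\hat q'(\omega)|^2=\mathbb E\big[YY'e^{\mathrm i\omega(Y-Y')}\big]\le\mathbb E_{n-1}\big[(1+D\omega^2)e^{-D\omega^2/2}\big].$$
The last bound uses the Gaussian identity, conditional on $(\theta,\theta')$ and with $V=Y-Y'$,
$$\mathbb E[YY'e^{\mathrm i\omega V}]=\big(\mathbb E[YY']-\omega^2\,\mathbb E[YV]\,\mathbb E[Y'V]\big)e^{-D\omega^2/2}.$$

Integrating over $\omega$ and using $D\le4$, we get $\mathbb E\int|q^{(l)}|\le C(\mathbb E_{n-1}D^{-7/2})^{1/2}$. Again because $D\le4$, both this quantity and the constant in (7.3) are at most $C\,\mathbb E_{n-1}D^{-4}$. ∎

### 7.3 Proof of Lemma 5.4

**The prior.** We have $\log T_k\le2k\Lambda/(\varepsilon n)\le2\Lambda/\varepsilon$. For $C_3$ large enough, this implies $k\Lambda\ge4n$ and $p\ge4k$. In particular $k_*=n/\Lambda\le k/4$. Put
$$k_1=k-\lfloor k_*\rfloor,\qquad M=\lfloor p/(2k)\rfloor,\qquad N=n+18,\qquad T'=M^{2k_1/(N-k_1)}.$$
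Since $\log M\ge\Lambda-3$, we have $k_1\log M\ge k\Lambda-4n$. Also,
$$N-k_1\le n-k+19k_*\le(n-k)\Big(1+\frac{19}{\varepsilon\Lambda}\Big).$$
It follows that $\log T'\ge\log T_k-38/\varepsilon^2-8/\varepsilon$. That is, $T'\ge cT_k$.

Choose $k_1$ disjoint blocks of $M$ columns of $X_1$. Independently in each block, let $\theta$ have one nonzero entry, at a uniform position and with value uniform on $[1,2]$.

Let $A\ge4$ be a constant to be fixed below, and take $C_3$ so large that $T'\ge A^2$. Set
$$\sigma^2=Ak_1/T'\le k_1/4,\qquad v=5k_1.$$
Then $\sigma^2+\|\theta\|^2\le v$.

**A small-ball bound.** Let $\theta,\theta'$ be independent draws from the prior. We claim that
$$\mathbb P\{D\le uk_1\}\le(u/40)^{N/2}\qquad\text{for all }0<u\le1.\tag{7.4}$$
For $u<A/T'$ the event is empty, because $D\ge2\sigma^2$. So let $u\in[A/T',1]$.

Each block in which the two positions differ contributes at least $2$ to $D$. On the event in (7.4), the positions therefore agree in at least $d=\lceil(1-u/2)k_1\rceil\ge k_1/2$ blocks.

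On a given set of $d$ blocks, the positions agree with probability $M^{-d}$. The two vectors of values on these blocks must also be within distance $\sqrt{uk_1}$. This has probability at most the volume of a ball of that radius in $\mathbb R^d$, which is at most $(4\pi eu)^{d/2}$. Sum over the at most $2^{k_1}$ sets, and use $u^{-u}\le e$. This gives
$$\mathbb P\{D\le uk_1\}\le C^{k_1}\Big(\frac{\sqrt u}M\Big)^{(1-u/2)k_1}\le C^Nu^{N/2}\big(u\,T'^{\,1-u/2}\big)^{-(N-k_1)/2},$$
with $C$ an absolute constant.

The function $u\mapsto\log u+(1-u/2)\log T'$ is concave. Since $T'\ge A^2$, it is at least $\log A-1$ at both $u=A/T'$ and $u=1$. Hence $uT'^{\,1-u/2}\ge A/e$ on the whole interval. As $N-k_1\ge\varepsilon N$, a large enough constant $A$ yields (7.4).

**The Fisher information.** Let $s=N/2-1=n/2+8$. Integrating (7.4),
$$\mathbb E_0\big[(k_1/D)^s\mathbf 1\{D\le k_1\}\big]\le(1+s)\,40^{-N/2}\le20^{-s}.$$
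Apply Lemma 7.1 with $\chi=(v/D)^4\mathbf 1\{D\le k_1\}$. For every $i\le n$,
$$\mathbb E_i\big[(v/D)^4\mathbf 1\{D\le k_1\}\big]\le1.\tag{7.5}$$
Therefore $\mathbb E_{n-1}(v/D)^4\le5^4+1$. By Lemma 7.2,
$$J\le\frac{Cn}{k_1}=\frac{CAn}{T'\sigma^2}\le\frac{Cn}{T_k\sigma^2}.$$

**Estimating the signal.** Suppose that some estimator satisfies $\|\widehat\theta-\theta\|^2\le k_1/8$ with probability $\beta$. By Jensen's inequality, two independent posterior draws both satisfy this bound with probability at least $\beta^2$. In that case $D\le2\sigma^2+k_1/2\le k_1$.

By (7.5) with $i=n$, the event $\{D\le k_1\}$ has probability at most $5^{-4}$. Hence $\beta\le1/25$. Since $k_1/8=T'\sigma^2/(8A)\ge cT_k\sigma^2$, the proof is complete. ∎
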